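# Limits on Efficiently Finding Robust Directed Tree Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well the minimax-regret directed tree for a network of stochastic processes can be approximated from confidence intervals on directed information. The tree built from point estimates is known to be within a factor 2 of optimal. We prove that achieving any constant factor below 5/4 is NP-hard, even when all intervals have the same width. So is recovering any fixed fraction of the robust tree's advantage over the point-estimate tree. Unless NP ⊆ BPP, the 5/4 barrier persists when the intervals are computed from polynomially many samples of a four-symbol Markov network. For $m$ processes, a small fixed width and $\mathcal O(\log m)$ samples, no constant factor below 6/5 is achievable in time $2^{m^{1-\epsilon}}$, assuming the randomized exponential time hypothesis.**

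## I. Introduction

Recordings of neurons, markets and other large systems are often summarized by a directed tree, which assigns each process at most one main influence. The tree closest in Kullback-Leibler divergence maximizes a sum of pairwise directed informations [2], and it can be found quickly when those values are known.

With limited data, only confidence intervals are available. Quinn, Etesami, Kiyavash and Coleman [1] derived such intervals and proposed choosing the tree with the smallest worst-case regret over them. They described two methods: an exact branch and bound search [3], and the tree for the interval midpoints, which is a 2-approximation [4]. This leaves open whether an efficient method can come close to the optimum. Their intervals all have the same width, which might appear to help. If nodes could choose their parents independently, equal widths would make the midpoint choice exactly optimal.

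We show that, unless P = NP, no efficient method achieves a constant factor below 5/4, even for equal widths. We then show that hard instances arise from running the empirical estimator of [1] on networks that satisfy the assumptions of [1]. We do not claim that 5/4 is the exact threshold.

Several earlier works are related. The directed problem is reported as NP-hard in [1], following [3], and we know of no earlier constant-factor hardness for it. The undirected problem is NP-hard [5], [6]. It is hard to approximate within $1153/1152$ [7], which was recently raised to $1.00256937$ [8]. The latter work also proves a bound of $4/3$ for assignments under the unique games conjecture. In [9], an integrality gap of 2 is established for interval regret problems. Label Cover has been used for robust trees when the scenarios are listed explicitly [10]. There, constraints can be encoded in the choice of scenarios, a freedom that intervals do not give. Our way of encoding labels by a chain of parallel paths goes back to Even, Itai and Shamir [11].

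Section II states the problem and the complexity results we use. Section III gives two reductions with unequal intervals. Section IV makes the widths equal. Section V obtains the instances from data.

## II. Setup

A *tree* is a directed spanning tree with its arcs oriented away from the root. For a function $f$ on arcs, $f(T)$ denotes its sum over $T$.

In [1], each ordered pair $e=(i,j)$ of the $m$ processes has an estimate $\widehat{\mathrm I}_e$ of $\mathrm I(\mathbf X_i\to\mathbf X_j)$ and an interval $[\widehat{\mathrm I}_e-\delta,\widehat{\mathrm I}_e+\delta]$. The worst-case regret of a tree $T$ is

$$\mathrm{Reg}(T)=\max_{T'}\big\{\widehat{\mathrm I}(T')-\widehat{\mathrm I}(T)+2\delta\,|T'\setminus T|\big\},\tag{1}$$

where trees may have any root. One run of Edmonds' algorithm [12] evaluates (1). The robust tree $T_{\rm rob}$ minimizes (1), and the midpoint tree $T_{\rm mid}$ maximizes $\widehat{\mathrm I}(T)$.

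We first work with costs. A *rooted instance* is a directed multigraph $G$ with a cost interval $[l_e,u_e]$ on each arc. It has a root $r$ that has no entering arc and reaches every node. The regret of a tree $T$ of $G$ is

$$\rho_G(T)=\max_{T'}\{u(T\setminus T')-l(T'\setminus T)\}=u(T)-\min_{T'}c_T(T'),\tag{2}$$

where $c_T$ equals $u$ on $T$ and $l$ elsewhere. Let $\rho_G^*=\min_T\rho_G(T)$. A midpoint tree of $G$ minimizes $l(T)+u(T)$.

A *Label Cover* instance has left and right variables, labels $\{1,\dots,q\}$ with $q\ge2$, and $K$ constraints. A constraint $c=(x,y,\pi)$ consists of a left variable, a right variable and a map on labels. It is satisfied if $\pi$ sends the label of $x$ to the label of $y$. Let $\mathrm{val}$ be the largest fraction of constraints satisfied by one labeling. The degree of a variable is the number of its constraints. Variables of degree zero are discarded.

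**Theorem 1** ([13]; size bound from [14])**.** *For every $\gamma>0$ there are $q$ and a polynomial-time map from 3SAT formulas with $s$ clauses to Label Cover instances with $q$ labels and $K\le s^{1+o(1)}$. Satisfiable formulas give $\mathrm{val}=1$, and unsatisfiable ones give $\mathrm{val}\le\gamma$.*

For the factor 6/5 we also need bounded degrees, which a standard sampling argument supplies.

**Lemma 1.** *Theorem 1 holds with all degrees at most a constant $d=d(\gamma)$, if the map may be randomized and may fail with probability at most $1/10$.*

*Proof.* Apply Theorem 1 with $\gamma/4$, repeating constraints if necessary so that $K\ge3$. Replace each variable $v$ by $\deg(v)$ copies. Replace each constraint by $J=\lceil32\gamma^{-2}\ln q\rceil$ constraints with the same map, each on independently and uniformly chosen copies. This preserves satisfiability.

Suppose $\mathrm{val}\le\gamma/4$. Any fixed labeling of the $2K$ copies satisfies an expected fraction at most $\gamma/4$ of the new constraints. By the Hoeffding and union bounds, the new value exceeds $\gamma/2$ with probability at most $q^{2K}e^{-\gamma^2JK/8}\le q^{-2K}<1/20$.

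Each endpoint of a given new constraint has expected degree at most $J+1$. Delete all constraints having an endpoint of degree above $d=80(J+1)$. By Markov's inequality, each is deleted with probability at most $1/40$, so more than half are deleted with probability at most $1/20$. Otherwise the value at most doubles. □

We use the randomized exponential time hypothesis (ETH) in the following form [15]: no bounded-error algorithm decides 3SAT with $s$ clauses in time $2^{o(s)}$.

## III. General Intervals

In this section, we construct rooted instances whose optimal regret is an affine function of $\mathrm{val}$. There are four kinds of arcs:

| Kind | free | test | toll | wide |
|---|---|---|---|---|
| Interval | $[0,0]$ | $[0,1]$ | $[1,1]$ | $[0,M]$ |

Wide arcs are too risky for the chosen tree $T$ in (2), but they cost nothing for the competing tree $T'$ when $T$ avoids them. Avoiding them will force $T$ to select a labeling. Each satisfied constraint will then block one zero-cost route for $T'$.

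Both constructions contain the following parts.

*Test arcs.* For each constraint $c$, each of its two variables $v$, and each label $\sigma$, create two nodes and a test arc $t_{c,v,\sigma}\to h_{c,v,\sigma}$.

*Tracks.* Each variable $v$ has a new end node $s_v$ and a start node $o_v$, specified below. Let $c_1,\dots,c_k$ be the constraints of $v$. For each label $\sigma$, the track $(v,\sigma)$ is the path

$$o_v\to t_{c_1,v,\sigma}\to h_{c_1,v,\sigma}\to t_{c_2,v,\sigma}\to\cdots\to h_{c_k,v,\sigma}\to s_v.$$

Its arcs into $t$-nodes are tolls, and its last arc is free. Its upper cost is therefore $2\deg(v)$.

*Ladders.* For $c=(x,y,\pi)$, create nodes $p_{c,1},\dots,p_{c,q}$ and set $p_{c,0}=r$. Stage $\tau$ of the ladder consists of two routes from $p_{c,\tau-1}$ to $p_{c,\tau}$:

- The right route passes through the test arc $(c,y,\tau)$.
- The left route passes in turn through all test arcs $(c,x,\sigma)$ with $\pi(\sigma)=\tau$.

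All connecting arcs on these routes are new wide arcs. If $\pi^{-1}(\tau)$ is empty, the left route is a single wide arc.

Given labels $\sigma$ for $x$ and $\tau$ for $y$, define the *bypass* of $c$ as the path from $r$ to $p_{c,q}$ that takes the left route at stage $\tau$ and the right route elsewhere. Two facts follow from the construction.

- **(F1)** If $c$ is violated, its bypass contains neither of the test arcs $(c,x,\sigma)$ and $(c,y,\tau)$. If $c$ is satisfied, it contains exactly one.
- **(F2)** If $c$ is satisfied, deleting these two arcs separates $p_{c,q}$ from $r$ in the ladder.

### A. Serial construction

Order the variables as $v_1,\dots,v_N$. Set $o_{v_1}=r$ and $o_{v_i}=s_{v_{i-1}}$ for $i>1$. For each constraint $c$, add a *hub* $z_c$ together with:

- a wide arc $p_{c,q}\to z_c$;
- a toll $s_{v_N}\to z_c$;
- free arcs from $z_c$ to all $t$-nodes and $h$-nodes of $c$ and to $p_{c,1},\dots,p_{c,q}$.

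The hub and the heads of its free arcs form the *block* of $c$. Set $M=10K$ and call the instance $G_5$.

**Theorem 2.** *The instance $G_5$ has $\rho^*=(5-\mathrm{val})K$. Each of its midpoint trees has regret at most $5K$.*

*Proof.* We first turn a labeling into a tree, and then recover a labeling from an arbitrary tree.

Given a labeling, take its tracks and the $K$ tolls into the hubs. Attach every remaining node to its hub. This *canonical tree* $T$ has $u(T)=4K+K=5K$.

For a satisfied constraint $c$, delete its two selected test arcs. Let $S_c$ be the set of nodes of its block that cannot be reached from $r$ using the remaining wide and test arcs with heads in that block. By (F2), $S_c$ contains the hub. Every free arc with head in the block starts at the hub, so no free arc enters $S_c$. Thus every arc entering $S_c$ is a toll or a selected test arc, and has $c_T$-cost 1.

Every tree enters each $S_c$, and these sets are disjoint. For an optimal labeling, (2) therefore gives $\rho(T)\le(5-\mathrm{val})K$.

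Now let $T$ be any tree. If it contains a wide arc, then $u(T)\ge10K$. A canonical tree has $c_T$-cost at most $5K$, so $\rho(T)\ge5K$.

Suppose $T$ has no wide arc. Every hub is then a child of $s_{v_N}$, so the path in $T$ from $r$ to $s_{v_N}$ avoids the hubs. This path can use only track arcs. Hence it consists of one whole track for each variable and defines a labeling. If $T$ has $b$ test arcs outside this path, then

$$u(T)\ge5K+b.\tag{3}$$

Consider the subgraph formed by the bypasses for this labeling, the wide arcs into the hubs, and all free arcs. The root reaches every node in this subgraph, so it contains a tree $T'$. Its only arcs of positive $c_T$-cost are test arcs of $T$. By (F1),

$$c_T(T')\le \mathrm{val}\cdot K+b.\tag{4}$$

Subtracting (4) from (3) gives $\rho(T)\ge(5-\mathrm{val})K$.

Finally, a canonical tree has $l(T)+u(T)=8K$, so a midpoint tree has no wide arc. Its tracks and hub tolls already contribute $8K$, so its other arcs are free. It follows that $\rho(T)\le u(T)=5K$. □

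### B. Local construction

The widths in $G_5$ grow with $K$. When all degrees are at most $d$, one more toll per constraint lets us keep them bounded.

Set $o_v=r$ for every variable. Give $c=(x,y,\pi)$ two hubs, $z_{c,x}$ and $z_{c,y}$. Each hub $z_{c,v}$ receives a wide arc from $p_{c,q}$ and a toll from $s_v$. It sends free arcs to all nodes $t_{c,v,\sigma}$ and $h_{c,v,\sigma}$. The hub $z_{c,x}$ also sends free arcs to $p_{c,1},\dots,p_{c,q}$. The block of $c$ consists of both hubs and the heads of their free arcs. Set $M=12d$ and call the instance $G_6$.

**Theorem 3.** *If all degrees are at most $d$, then $G_6$ has $\rho^*=(6-\mathrm{val})K$.*

*Proof.* A canonical tree now has upper cost $6K$. The sets $S_c$ contain both hubs, and the upper bound follows as before.

Let $T$ be any tree, and let $W$ be its number of wide arcs. Call a constraint *spoiled* if its block contains the head of one of these arcs. Call a variable spoiled if it belongs to a spoiled constraint. At most $2W$ variables are spoiled.

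Let $v$ be unspoiled. Its hubs are children of $s_v$ in $T$, and no wide arc of $T$ enters a node of its tracks. Following parents back from $s_v$ therefore traces one track of $v$. This track and the hub tolls of $v$ have total upper cost $3\deg(v)$.

Label the unspoiled variables by their tracks and the others arbitrarily. Let $b$ count the test arcs of $T$ outside the selected tracks of unspoiled variables. Then

$$u(T)\ge(6K-6dW)+12dW+b.\tag{5}$$

Form a subgraph from:

- all free arcs;
- the bypass of each unspoiled constraint and the wide arcs into its hubs;
- one track and all hub tolls of each spoiled variable.

Both variables of a spoiled constraint are spoiled, so the root reaches every hub, and hence every node. The last group of arcs has upper cost at most $6dW$. By (F1), the subgraph contains a tree of $c_T$-cost at most $6dW+\mathrm{val}\cdot K+b$. Subtracting this from (5) gives $\rho(T)\ge(6-\mathrm{val})K$. □

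## IV. Equal-Width Intervals

In this section, we convert these instances to the form (1). A wide interval is replaced by a long path, all of which a tree must use in order to enter the original head along it.

Let $G$ be a rooted instance with node set $V$ and nonnegative integer endpoints. Fix an integer $L\ge1$. Replace each arc $e=(a,b)$ by new nodes $e_0,\dots,e_k$, where $k=L(u_e-l_e)$, and the following arcs:

- $a\to e_0$, with interval $[0,1]$;
- *forward* arcs $e_{j-1}\to e_j$, with interval $[1,2]$, for $1\le j\le k$;
- *return* arcs $b\to e_j$, with interval $[0,1]$, for $1\le j\le k$;
- a *final* arc $e_k\to b$, with interval $[2Ll_e,\,2Ll_e+1]$.

The resulting instance $H$ has no parallel arcs, and all its widths equal 1. A tree $T$ of $G$ has a *lift* $T^\uparrow$ in $H$. The lift uses every arc $a\to e_0$, the forward and final arcs for $e\in T$, and the return arcs for $e\notin T$.

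**Lemma 2.** *We have $\rho_H^*\ge2L\rho_G^*$, and $\rho_H(T^\uparrow)\le2L\rho_G(T)+|V|$ for every tree $T$ of $G$. The midpoint trees of $H$ are the lifts of the midpoint trees of $G$.*

*Proof.* For a tree $A$ of $H$, let $A^\downarrow$ be the set of arcs of $G$ whose final arc is in $A$. If $e=(a,b)\in A^\downarrow$, then $e_k$ is an ancestor of $b$ and cannot use a return arc. Repeating this argument shows that $A$ contains all forward arcs of $e$. Thus $a$ is an ancestor of $b$, and $A^\downarrow$ is a tree of $G$.

Take trees $A,A'$ of $H$, and put $T=A^\downarrow$ and $T'=A'^\downarrow$. We evaluate the first expression in (2) node by node. A new node contributes 2 if it uses its forward arc in $A$ and its return arc in $A'$, and contributes 0 otherwise. Let $F$ count the nodes contributing 2. Adding the contributions of the nodes in $V$ gives

$$u(A\setminus A')-l(A'\setminus A)=2L\big[l(T\setminus T')-l(T'\setminus T)\big]+|T\setminus T'|+2F.\tag{6}$$

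If $A'=T'^\uparrow$, then $F\ge L\,(u-l)(T\setminus T')$. Maximizing (6) over $T'$ gives $\rho_H(A)\ge2L\rho_G(A^\downarrow)$. If instead $A=T^\uparrow$, then $F\le L\,(u-l)(T\setminus T')$ for every $A'$, which gives the upper bound.

Since the widths in $H$ are equal, its midpoint trees minimize $l(A)$. We have $l(A)\ge L\,(l+u)(A^\downarrow)$, with equality exactly when $A$ is a lift. This proves the last claim. □

Problem (1) allows every arc and every root, so we next fill in the missing arcs. Suppose the lower endpoints in $H$ are at most $2L$, as holds when $G$ is $G_5$ or $G_6$. Let $D$ be the largest distance from $r$ in $H$, counted in arcs. Define

$$\Lambda=(2L+2)D,\qquad w_e=\begin{cases}\Lambda-l_e,&e\in H,\\0,&e\notin H.\end{cases}\tag{7}$$

Let $\mathrm{Reg}_w$ denote (1) with centers $w$ and $\delta=1/2$. With centers $2\delta w$ and half-width $\delta$, the regret is $2\delta\,\mathrm{Reg}_w$.

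**Lemma 3.** *Every tree that maximizes $w$ or minimizes $\mathrm{Reg}_w$ lies in $H$. On trees of $H$, $\mathrm{Reg}_w=\rho_H$.*

*Proof.* Let $T$ be a tree not contained in $H$. If its root is not $r$, let $b$ be its root. In that case its arc into $r$ is outside $H$. Otherwise, let $b$ be the head of an arc of $T$ outside $H$.

Take a shortest path $P$ from $r$ to $b$ in $H$. Delete all arcs of $T$ whose heads lie on $P$, and insert $P$. The result is a tree rooted at $r$. We have deleted and inserted $|P|\le D$ arcs, and at least one deleted arc has weight zero. The weight therefore rises by at least $\Lambda-2LD=2D$.

This operation changes $|T'\setminus T|$ by at most $D$, whichever of the two trees it is applied to. So it strictly lowers the expression in (1) when applied to $T$, and strictly raises it when applied to $T'$. All the optimizers in question thus lie in $H$. For two trees of $H$, the expressions in (1) and (2) coincide. □

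Apply both lemmas to $G_\kappa$, for $\kappa\in\{5,6\}$, with $L=\lceil|V|/(\gamma K)\rceil$. Put $B=2LK$, so that $|V|\le\gamma B$. Theorems 2 and 3 give

$$(\kappa-\mathrm{val})B\le\min_T\mathrm{Reg}_w(T)\le(\kappa-\mathrm{val}+\gamma)B.\tag{8}$$

For fixed $\gamma$, the table $w$ is computed in polynomial time.

**Theorem 4.** *Fix $0<\epsilon\le1/4$ and $0<\alpha\le1$. Each of the following tasks is NP-hard, even when all intervals have the same width and their centers take at most four values:*

*(a) finding a tree $T$ with $\mathrm{Reg}(T)\le(5/4-\epsilon)\,\mathrm{Reg}(T_{\rm rob})$;*

*(b) finding a tree $T$ with*
$$\mathrm{Reg}(T_{\rm mid})-\mathrm{Reg}(T)\ge\alpha\big[\mathrm{Reg}(T_{\rm mid})-\mathrm{Reg}(T_{\rm rob})\big].$$

*Part (b) holds however ties for $T_{\rm mid}$ are broken.*

*Proof.* Apply Theorem 1 with $\gamma=\min\{\epsilon,\alpha/3\}$, and build $w$ from $G_5$. Its entries lie in $\{0,\Lambda-2L,\Lambda-1,\Lambda\}$.

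If the formula is unsatisfiable, every tree has regret at least $(5-\gamma)B$ by (8). If it is satisfiable, the optimum is at most $(4+\gamma)B$, so a solution of (a) has regret less than $(5-\gamma)B$.

By Theorem 2 and Lemmas 2 and 3, every midpoint tree has regret at most $(5+\gamma)B$. In the satisfiable case, a solution of (b) therefore has regret at most $(5+\gamma-\alpha)B<(5-\gamma)B$.

For either task, evaluating (1) on the returned tree decides satisfiability. □

## V. Sampled Networks

Theorem 4 treats the centers as arbitrary inputs, whereas in [1] they are random estimates from one trajectory. In this section, we show that the hardness persists for such estimates.

The empirical estimator of [1], for Markov order one, is $\widehat{\mathrm I}_{ij}=\Phi(\widehat P_{ij})$. Here $\widehat P_{ij}$ is the empirical law of $(X_{i,t-1},X_{j,t-1},X_{j,t})$ over $t=1,\dots,n$. The function $\Phi$ is the mutual information, in nats, between the first and third coordinates given the second.

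Choose couplings $a_{ij}\ge0$ with $a_{jj}=0$ and $\sum_ia_{ij}\le1/2$. Let the $S_{i,t}$ be independent uniform signs. Given all of them, let the $U_{j,t}$ be independent signs with means $\sum_ia_{ij}S_{i,t-1}$. We call the four-symbol processes $X_{j,t}=(S_{j,t},U_{j,t})$ a *sign network*. Define

$$\psi(a)=\tfrac{1+a}{2}\ln(1+a)+\tfrac{1-a}{2}\ln(1-a),$$

which is increasing on $[0,1]$ and satisfies $\psi(a)\ge a^2/2$.

**Lemma 4.** *A sign network is stationary and ergodic, and every subset of its processes is Markov of order one. It satisfies Assumptions 1 and 2 of [1], with mixing constants independent of $m$. Moreover, $\mathrm I(\mathbf X_i\to\mathbf X_j)=\Phi(P_{ij})=\psi(a_{ij})$, where $P_{ij}$ is the true law of the triple. For $n\ge6$ and $\eta>0$,*

$$\mathbb P\Big(\max_{i\ne j}\|\widehat P_{ij}-P_{ij}\|_\infty>\eta\Big)\le384\,m^2e^{-n\eta^2/2}.\tag{9}$$

*Proof.* The network state $X_t$ is a fixed function of $S_t$, $S_{t-1}$ and independent randomness at time $t$. This gives stationarity and ergodicity. It also makes $(X_3,X_4)$ independent of $(X_0,X_1)$, which is Assumption 2 of [1] with minorization constant 1.

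Condition on the history of a subset of the processes up to time $t-1$. The signs $S_{i,t-1}$ outside the subset remain independent and uniform. The law of the subset's next state therefore depends only on its own signs $S_{i,t-1}$, which proves the Markov property.

In particular, $X_{j,t}$ is uniform given its own past. Given also the past of $\mathbf X_i$, its components are independent, with $S_{j,t}$ uniform and $U_{j,t}$ of mean $a_{ij}S_{i,t-1}$. The two conditional entropies differ by $\psi(a_{ij})$.

Finally, triples at times in one residue class modulo 3 are independent. Each class contains at least $n/4$ times. Applying Hoeffding's inequality to each of the three classes, 64 cells and fewer than $m^2$ pairs gives (9). □

Say that an algorithm *achieves factor $\beta$ from samples* if the following holds for every sign network. Given $\delta$ and the trajectory $X_0,\dots,X_n$, it returns with probability at least $2/3$ a tree satisfying $\mathrm{Reg}(T)\le\beta\,\mathrm{Reg}(T_{\rm rob})$. Both regrets use the empirical centers, and the probability is over the data and the algorithm.

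**Theorem 5.** *Fix $0<\epsilon<1/5$.*

*(a) Let $n=m^{32}$. Let $\delta=\delta(m)$ be rational, computable in time polynomial in $m$, and in $[n^{-1/2},n^{-1/4}]$ for all large $m$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves factor $5/4-\epsilon$ from samples.*

*(b) Let $\delta>0$ be a rational constant that is sufficiently small in terms of $\epsilon$. Let $n=\lceil C\log_2m\rceil$, where the integer $C$ is sufficiently large in terms of $\epsilon$ and $\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves factor $6/5-\epsilon$ from samples. Under the randomized ETH, no algorithm does so in time $2^{m^{1-\epsilon}}$.*

*Proof.* We build a network whose estimates are close to $2\delta w$, simulate it, and check the returned tree against $w$.

Set $\gamma=\epsilon/2$. In (a), use Theorem 1 and $\kappa=5$. In (b), use Lemma 1 and $\kappa=6$. Construct $w$ as in (7), and let $m$ be its number of nodes. We may assume that $m$ is large, since instances of bounded size can be solved directly.

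Put $\bar a=2\sqrt{\delta\Lambda}$ and $\xi=\gamma B\delta/m$. We check below that $\bar a$ times the largest in-degree of $H$ is at most $1/2$. Since $\psi(\bar a)\ge2\delta\Lambda$, bisection finds in polynomial time dyadic couplings $a_{ij}\in[0,\bar a]$, equal to zero outside $H$, such that

$$|\psi(a_{ij})-2\delta w_{ij}|\le\xi/2.$$

These couplings define a sign network that can be sampled exactly. We claim that, with probability $1-o(1)$,

$$\max_{i\ne j}|\widehat{\mathrm I}_{ij}-\psi(a_{ij})|\le\xi/2.\tag{10}$$

*Case (a).* One wide arc alone creates at least $10L$ nodes, so $2L+2\le m$ and $\Lambda\le m^2$. Since $\delta\le m^{-8}$, we have $\bar a\le2m^{-3}$, which gives the in-degree condition. Also $\xi\ge\delta/m$, because $\gamma B\ge|V|\ge1$.

Write $u_j'$ for the value of $U_{j,t}$, and use unprimed letters for time $t-1$. The cells of $P_{ij}$ have probabilities

$$\tfrac1{64}(1+b_{ij}u_iu_j)(1+a_{ij}s_iu_j'),\qquad b_{ij}=\sum_ka_{ki}a_{kj}\le\bar a/2.$$

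Thus $P_{ij}$ is within $\bar a$ of the uniform law in maximum norm. The function $\Phi$ is smooth near that law and is minimized there, so its gradient along the simplex vanishes there.

Take $\eta=m/\sqrt n$ in (9), and note that $\eta\le m\delta\le m^{-7}$. With probability $1-o(1)$, the mean value theorem gives, for all pairs and an absolute constant $C_0$,

$$|\Phi(\widehat P_{ij})-\Phi(P_{ij})|\le C_0(\bar a+\eta)\eta\le3C_0\delta/m^2.$$

This proves (10) for large $m$.

*Case (b).* Here $q$ and $d$ depend only on $\epsilon$. The graph $G_6$ has $\mathcal O(qK)$ nodes and arcs, widths at most $12d$, and in-degrees at most $\max\{q,3\}$. Through the ladders, each node is within $\mathcal O(q)$ arcs of the root. Hence $L$, $D$, $\Lambda$, $m/K$ and the in-degrees of $H$ are all bounded in terms of $\epsilon$.

The in-degree condition therefore holds for sufficiently small $\delta$, and $\xi$ is bounded below by a positive constant. Since $\Phi$ is uniformly continuous on the simplex, a constant $\eta$ in (9) suffices. For large $C$, this proves (10).

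*Completing the reduction.* When (10) holds, all centers are within $\xi$ of $2\delta w$. By (1), every tree then satisfies

$$|\mathrm{Reg}(T)-2\delta\,\mathrm{Reg}_w(T)|\le2m\xi=2\delta\gamma B.\tag{11}$$

Run the algorithm on the simulated trajectory, and accept if its output satisfies $\mathrm{Reg}_w(T)<(\kappa-\gamma)B$. By (8), this never happens when $\mathrm{val}\le\gamma$. When $\mathrm{val}=1$, (8) and (11) show that, with probability at least $2/3-o(1)$,

$$\frac{\mathrm{Reg}_w(T)}{B}\le\Big(\frac{\kappa}{\kappa-1}-\epsilon\Big)(\kappa-1+2\gamma)+\gamma\le\kappa-4\epsilon+\tfrac72\gamma<\kappa-\gamma.$$

Including the failure probability of Lemma 1, satisfiable formulas are accepted with probability at least $1/2$, and unsatisfiable ones with probability at most $1/10$. Repetition gives a bounded-error algorithm for 3SAT, which runs in polynomial time if the given algorithm does.

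In (b), $m=\mathcal O(K)\le s^{1+o(1)}$. Running time $2^{m^{1-\epsilon}}$ would therefore decide 3SAT in time $2^{o(s)}$, contradicting the randomized ETH. □

**Remark 1.** *The widths allowed in part (a) include those of order $n^{-1/2+\epsilon'}$ from [1, Theorem 2], for $0<\epsilon'<1/4$. The exponent 32 has not been optimized. Part (b) concerns the regime $n=\mathcal O(\log m)$ of the same theorem. In that regime, under the randomized ETH, branch and bound and every other method need nearly exponential time in the worst case, even to come within 19% of the optimal regret.*
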